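# Secure Communication of Arbitrary Semantic Sources over Less Noisy Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known limits of secure semantic communication assume that the semantics and the observation form a known memoryless pair, and they control only the leakage rate. We remove both restrictions for less noisy wiretap channels with a secret key. We require full secrecy of the semantics and measure distortion on the observation. The semantics may be any object, such as a text prompt, and the observation may have any law given the semantics. The encoder learns about the semantics through a rate-limited tag, computed with knowledge of that law. For finite alphabets, we construct codes that make all values of the semantics indistinguishable for every source at once. On memoryless sources, these codes match any other codes with this property. We then give a single-letter characterization of the worst-case distortion over all sources with prescribed letter frequencies and conditional entropy. For the Gaussian wiretap channel and real sources with prescribed power and conditional entropy, we obtain a closed form at every tag rate and show that the jointly Gaussian source is the hardest.

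## I. Introduction

A semantic source consists of a meaning and an observation that expresses it [4]. Hiding only the meaning can be much cheaper than hiding the observation. Kozlov, Mirmohseni and Tafazolli [1] studied this saving over a wiretap channel, for an encoder that sees only the observation (case 1) or both parts (case 2). Their motivating example is an image generated from a text prompt, but their model is a known sequence of i.i.d. pairs. A prompt is not aligned with the pixels, has no agreed prior, and acts on the whole image. It may also be so short that a vanishing leakage rate lets the eavesdropper read all of it.

In this paper, we find the cost of hiding the meaning without this structure. The observation has an arbitrary law $\mu_s$ given the meaning $s$, and the eavesdropper must be unable to distinguish any two meanings. We connect the two encoder cases by a *tag* of rate $R_a$, supplied by a party that knows $\mu_s$. There are three results. The first two concern finite alphabets and less noisy channels.

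1. One code can be secure for all sources. Its distortion is bounded by a single-letter function of the source's next-symbol probabilities. Suppose one input distribution attains both the capacity and the secrecy capacity. Then, on every memoryless source, the code is as good as a weakly secure code designed for that source alone (Theorems 1 and 2).
2. Among all sources with given letter frequencies and conditional entropy, memoryless sources determine the worst-case distortion. At $R_a=0$, the optimum is attained with no tag and no further knowledge of the source (Theorem 3).
3. For the Gaussian channel and quadratic distortion, the corresponding worst case is given by an explicit inequality. It measures the value of each bit of access to the semantics (Propositions 1 and 2).

Wiretap coding originates in [5], [6]. Yamamoto combined it with lossy compression and a key [7], and studied the protection of one component of a correlated pair [8], [9]. The bounds of [1] were improved in [2]. The closest work is [3], which gives the exact region for a known memoryless source on less noisy channels under weak secrecy. It also covers partial secrecy and fidelity of the semantics, which we do not treat. Our converse follows its steps, and our main contribution is achievability. Our secrecy criterion is that of [10]. For lossless transmission, protection of all high-entropy plaintexts is known as entropic security [11]–[13], and related wiretap results appear in [14].

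The proofs adapt three further ideas. Conditioning on next-symbol distributions underlies the inherently typical subsets of [15] and Marton's coupling [16]. The union bound over flat distributions is the usual existence proof for extractors [17]. Triangular transport maps were used for entropy inequalities in [18], [19].

To our knowledge, these are the first exact limits for lossy secure transmission that hold for arbitrary dependence between semantics and observation.

## II. Problem Statement

Alphabets are finite except in Section IV. Logarithms are binary, and $\|\cdot\|$ is total variation distance. The channel $p_{YZ|X}$ is memoryless, with output $Y$ at the receiver (Bob) and $Z$ at the eavesdropper (Eve). Bob's channel has positive capacity and is *less noisy*: $I(V;Y)\ge I(V;Z)$ whenever $V\to X\to(Y,Z)$. Equivalently, $I(X;Y)-I(X;Z)$ is concave in $p_X$. Degraded channels have this property.

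A *source* of length $k$ is any family $(\mu_s)_{s\in\mathcal S}$ of laws on $\mathcal U^k$. Given the semantics $s$, the observation $U^k$ has law $\mu_s$. The *memoryless source* $p_{AU}$ has $S=A^k$, with $(A_i,U_i)$ i.i.d. Bob produces $W^k\in\mathcal W^k$, with distortion $d(U^k,W^k)=\frac1k\sum_i d(U_i,W_i)$ for a function $d:\mathcal U\times\mathcal W\to[0,\infty)$.

**Definition 1.** A *code* consists of three maps, none of which depends on the source:

- a possibly random tag map $(\mu,u^k)\mapsto T\in\mathcal T$, applied to $\mu=\mu_s$;
- a stochastic encoder $(U^k,T,K)\mapsto X^n$;
- a decoder $(Y^n,K)\mapsto W^k$.

The key $K$ is uniform on $\mathcal K$ and independent of the source and tag. The code is *blind* if $|\mathcal T|=1$.

Blind codes correspond to case 1 of [1], and an unrestricted tag corresponds to case 2. Fix a channel rate $R>0$, a key rate $R_K\ge0$, a tag rate $R_a\in[0,\infty]$, and an allowed leakage rate $L\in[0,\infty]$ for the observation.

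**Definition 2.** A code is *$\epsilon$-secure on* a nonempty set $\mathcal P$ of laws if
$$1\le n\le k(R+\epsilon),\qquad \log|\mathcal K|\le k(R_K+\epsilon),\qquad \log|\mathcal T|\le k(R_a+\epsilon),$$
and there is a law $Q$ such that
$$\|P_{Z^n|\mu}-Q\|\le\epsilon\quad\text{for all }\mu\in\mathcal P,\tag{1}$$
$$I(S,U^k;Z^n)\le k(L+\epsilon).\tag{2}$$
Condition (2) must hold for every source with laws in $\mathcal P$ and every prior on $S$.

Condition (1) protects every pair of meanings, however short. As in [1], the slack $\epsilon$ permits a key of vanishing rate when $R_K=0$.

Next, fix $p_U$ with full support and $0\le H_0<H(U)$. Let $\mathcal P_k(\delta)$ consist of the laws $\mu$ under which, with probability at least $1-\delta$,
$$\|\mathrm{type}(U^k)-p_U\|\le\delta\quad\text{and}\quad \mu(U^k)\le2^{-k(H_0-\delta)}.\tag{3}$$
For example, let $U^k$ be i.i.d. $p_U$ and let $S$ be any variable with at most $2^{k(H(U)-H_0)}$ values. Then $\mu_S\in\mathcal P_k(\delta)$ with probability tending to one, whatever the joint law.

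**Definition 3.** A distortion $D$ is *achievable* if for every $\epsilon>0$ there is $\delta>0$ such that, for all large $k$, some code is $\epsilon$-secure on $\mathcal P_k(\delta)$ and satisfies $\Pr[d(U^k,W^k)>D+\epsilon]\le\epsilon$ under every $\mu\in\mathcal P_k(\delta)$.

## III. Main Results

Write
$$E(p_X)=R_K+R\,[I(X;Y)-I(X;Z)].$$
An *output law* is a distribution $q$ of $Z$ induced by some $p_X$. Let $D_q(p_{AU})$ be the minimum of $\mathbb E\,d(U,W)$ over $p_{W|AU}$ and over $p_X$ inducing $q$, subject to
$$\begin{cases}I(A;W|U)\le R_a,\\ I(A,U;W)\le\min\{R\,I(X;Y),\ E(p_X)+L\},\\ I(A;W)\le E(p_X).\end{cases}\tag{4}$$
The first line limits what the tag can add to the observation. The second limits the description rate. The third charges the key and the channel for the part of the description that depends on the semantics. By data processing, merging letters of $A$ cannot increase $D_q$.

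**Theorem 1 (Converse).** Consider a sequence of codes with $k\to\infty$ that are $\epsilon_k$-secure on sets $\mathcal P_k$, where $\epsilon_k\to0$. There is an output law $q$ such that
$$\limsup\ \mathbb E\,d(U^k,W^k)\ge D_q(p_{AU})$$
for every memoryless source with $\Pr[\mu_S\in\mathcal P_k]\to1$.

The proof is in Appendix A.

An arbitrary source has no single-letter distribution, so we attach one to each realization. Let $\pi_i=\mu(\,\cdot\mid u^{i-1})$ be the distribution of the next symbol, chosen arbitrarily on null prefixes. The *forecast law* of $(\mu,u^k)$ is
$$\hat p(a,u)=\frac1k\sum_{i=1}^k\mathbf 1\{\pi_i=a\}\,a(u).$$
Its letters $a$ are themselves distributions on $\mathcal U$. Let $D_q^\delta(\hat p)$ be the infimum of $D_q(p)$ over finitely supported laws $p$ of $(A,U)$ with $\|p-\hat p\|\le\delta$. In particular, $D_q^\delta(\hat p)\le D_q(\hat p)$.

**Theorem 2 (Achievability).** For every output law $q$ and every $\epsilon>0$, there is $\delta>0$ with the following property. For all large $k$, some code is $\epsilon$-secure on the set of *all* laws on $\mathcal U^k$ and satisfies, under every $\mu$,
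$$\Pr\big[d(U^k,W^k)>D_q^\delta(\hat p)+\epsilon\big]\le\epsilon .$$
For each memoryless source, $D_q^\delta(\hat p)\le D_q(p_{AU})$ with probability tending to one.

**Achievability proof outline.** The tag selects a codeword that has a prescribed joint type with the observation and its quantized forecasts. Because forecasts are causal, no codeword can be selected with probability much above $2^{-kI(U;W|A)}$, whatever $\mu$ is. The index has about $kI(A,U;W)$ bits, so it falls short of uniform by about $kI(A;W)$ bits. A keyed channel code then maps *every* index distribution with this shortfall to nearly the same law at Eve. The full proof is in Appendices B and C.

Letting $\epsilon\to0$ slowly, Theorems 1 and 2 determine what codes secure on all laws can achieve on all memoryless sources simultaneously. The proof of Theorem 1 also gives the bound $\min_qD_q(p_{AU})$ for codes designed for one source, with (1) weakened to $I(S;Z^n)=o(k)$. If one input maximizes both $I(X;Y)$ and $I(X;Y)-I(X;Z)$, its output law attains this minimum for every source. Universality and the stronger secrecy then cost nothing.

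Let $\mathcal F$ be the set of laws $p_{AU}$ with finite $A$, marginal $p_U$ and $H(U|A)\ge H_0$.

**Theorem 3 (Exact region).** A distortion $D$ is achievable if and only if, for some output law $q$,
$$D\ge D_q(p_{AU})\quad\text{for all }p_{AU}\in\mathcal F.\tag{5}$$
It suffices to check laws in which $A$ has at most $|\mathcal U||\mathcal W|+2$ values. If $R_a=0$, blind codes suffice, and $D$ is achievable if and only if some $p_{W|U}$ and $p_X$ satisfy
$$\begin{cases}\mathbb E\,d(U,W)\le D,\\ I(U;W)\le\min\{R\,I(X;Y),\ E(p_X)+L\},\\ \sup\{I(A;W):\ A\to U\to W,\ H(U|A)\ge H_0\}\le E(p_X).\end{cases}\tag{6}$$

The supremum in (6) is the information bottleneck function of [20]. The binary case shows how the two encoders differ. Let $h_2$ be the binary entropy and $\eta*D=\eta(1-D)+D(1-\eta)$.

**Corollary 1.** Take uniform binary $p_U$, Hamming distortion $D\le\frac12$, and $H_0=h_2(\eta)$ with $0\le\eta<\frac12$. Take a binary symmetric wiretap channel with capacity $C$ and secrecy capacity $C_s$. Assume $RC\ge1$ and $L=\infty$. Then $D$ is achievable if and only if
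$$R_K+RC_s\ \ge\ \begin{cases}1-h_2(\eta*D),&R_a=0,\\ 1-h_2(\min\{\eta+D,\tfrac12\}),&R_a=\infty.\end{cases}$$

The first expression is that of Mrs. Gerber's lemma [21]. The second is the exponent in Harper's isoperimetric theorem [22]. At $D=0$, both give the key rate $1-H_0$ of entropic security [12]. Theorem 3 and Corollary 1 are proved in Appendix D.

## IV. Gaussian Case

### A. System model

Let $d(u,w)=(u-w)^2$ on $\mathbb R$, and let $|\cdot|$ be the Euclidean norm. The channel is $Y=X+N_1$, $Z=Y+N_2$, with $|X^n|^2\le nP$. The noises are independent Gaussians with powers $P_{N_1}>0$ and $P_{N_2}\ge0$. Put $P_N=P_{N_1}+P_{N_2}$ and
$$C=\tfrac12\log\Big(1+\frac P{P_{N_1}}\Big),\qquad C_s=C-\tfrac12\log\Big(1+\frac P{P_N}\Big),$$
$$E=R_K+RC_s,\qquad R_0=\min\{RC,\ E+L\}.$$

We normalize the observation to unit power. Fix $0<\rho<1$ and $\sigma=\sqrt{1-\rho^2}$. Now $\mathcal P_k(\delta)$ consists of all densities $\mu$ on $\mathbb R^k$ under which, with probability at least $1-\delta$,
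$$\big||U^k|^2/k-1\big|\le\delta\quad\text{and}\quad\mu(U^k)\le(2\pi e\sigma^2)^{-k/2}\,2^{k\delta}.\tag{7}$$
Definitions 1–3 are unchanged, with laws understood as densities. The memoryless Gaussian source with correlation $\rho$ belongs to this class with probability tending to one.

### B. Rate-distortion-secrecy region

**Proposition 1 (Gaussian Converse).** If $D\in(0,1)$ is achievable, then $D\ge2^{-2R_0}$ and
$$\rho\sqrt{1-D}\ \le\ \sqrt{1-2^{-2E}}+\sigma\sqrt{D-\max\{2^{-2R_0},\,2^{-2R_a}D\}}.\tag{8}$$
These conditions are necessary even for the memoryless Gaussian source alone, under weak secrecy.

**Proposition 2 (Gaussian Achievability).** Every $D\in(0,1)$ satisfying $D\ge2^{-2R_0}$ and (8) is achievable. If $R_a=0$, blind codes suffice. With a tag, the code can be made secure on the set of all densities.

The proofs are in Appendix E. Thus, at the same power and conditional entropy, no source is harder than the jointly Gaussian one.

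Access to the semantics can be decisive. Suppose $R_K=0$, $P_{N_2}=0$ and $L=\infty$, so that Eve sees exactly what Bob sees. A blind code then achieves no $D<1$, while full access achieves $D=\rho^2+\sigma^22^{-2RC}$.

### C. Numerical evaluation

We use the channel of [1], namely $P=1$, $P_{N_1}=0.10$ and $P_{N_2}=0.15$, with $R=1$, $R_K=0$ and $L=\infty$. For $\rho^2\le0.6$, a blind code attains $D=1/11$, which is the optimum without secrecy. For $\rho^2=0.9$, condition (8) gives:

| Tag rate $R_a$ (bits per symbol) | $0$ | $0.05$ | $\ge0.59$ |
|---|---|---|---|
| Least distortion | $0.394$ | $0.316$ | $0.206$ |

A tag of $0.05$ bit per symbol already provides about 40% of the gain from full access. The reason is that the last term of (8) initially grows like $\sqrt{R_a}$.

## V. Conclusion

We found the worst-case cost of hiding arbitrary semantics over less noisy wiretap channels at every rate of encoder access, with a closed form in the Gaussian case. Our optimality claims concern memoryless sources and the classes (3) and (7). A code designed for one particular source with memory may do better. We have not treated channels that are not less noisy, or the complexity of the codes.

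## Appendix A: Proof of Theorem 1

For laws $P$ and $Q$,
$$\|P-Q\|\le\epsilon\quad\Longrightarrow\quad P\{z:P(z)>2Q(z)\}\le2\epsilon,\tag{9}$$
since $P-Q\ge P/2$ on that set.

**Lemma 1.** Let $B\to X^n\to Z^n$ and $\ell\ge0$. Suppose $\Pr[p(Z^n|B)>2^\ell Q(Z^n)]\le\epsilon$ for some law $Q$. Then $I(B;Z^n)\le\ell+1+cn\sqrt\epsilon$, where $c$ depends only on the channel. This also holds for the channel of Section IV.

**Proof.** Let $Q_0$ be uniform on $\mathcal Z^n$, or the law of Eve's noise in the Gaussian case. Then $\log(p(Z^n|B)/Q_0(Z^n))$ is at most $n\log|\mathcal Z|$, or $|Z^n|^2\log e/(2P_N)$, respectively. Both bounds have second moment $O(n^2)$. Now use
$$I(B;Z^n)\le\mathbb E\log\frac{2p(Z^n|B)}{Q(Z^n)+Q_0(Z^n)}$$
and apply Cauchy–Schwarz on the exceptional event. ∎

Pass to a subsequence along which the time-averaged marginal of $Q$ in (1) converges. Its limit $q$ is an output law and does not depend on the source.

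Fix a memoryless source as in the theorem. Equations (1) and (9) and Lemma 1 give the first relation below. Conditioning on whether $\mu_S\in\mathcal P_k$ and using (2) gives the second:
$$I(A^k;Z^n)=o(k),\qquad I(A^k,U^k;Z^n)\le kL+o(k).\tag{10}$$

Let $(A,U,W)$ and $(X,Y,Z)$ be the source and channel variables at uniformly random times. By (1), $p_Z\to q$. Since the source is memoryless,
$$kI(A;W|U)\le I(A^k;W^k|U^k)\le\log|\mathcal T|,\tag{11}$$
$$kI(A,U;W)\le I(A^k,U^k;Y^n|K)\le nI(X;Y).\tag{12}$$

Let $B$ be $A^k$ or $(A^k,U^k)$. Let $\Gamma=(i,Y^{i-1},Z_{i+1}^n)$, where $i$ is the random channel time. Csiszár's sum identity [6] gives
$$\begin{aligned}\tfrac1n[I(B;Y^n)-I(B;Z^n)]&=I(B;Y|\Gamma)-I(B;Z|\Gamma)\\&=[I(X;Y)-I(X;Z)]-[I(\Gamma;Y)-I(\Gamma;Z)]\\&\quad-[I(X;Y|\Gamma,B)-I(X;Z|\Gamma,B)].\end{aligned}$$
The last two brackets are nonnegative because the channel is less noisy. Hence
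$$I(B;W^k)\le\log|\mathcal K|+I(B;Z^n)+n[I(X;Y)-I(X;Z)].\tag{13}$$
The left side is at least $kI(A;W)$ or $kI(A,U;W)$, respectively.

By (10)–(13), the constraints (4) hold up to $o(1)$. A convergent subsequence of $(p_{W|AU},p_X)$ completes the proof. ∎

## Appendix B: Two Coding Lemmas

From now on, $o(1)$ terms are uniform in $\mu$. Constants in $O(\cdot)$ do not depend on $k$, $\mu$, $\gamma$ or $\delta$.

Fix $\gamma>0$ and an output law $q$. Suppose we have polynomially many *classes* $j$. Each has an input law $p_X^j$ inducing $q$, the value $E_j=E(p_X^j)$, and an integer $b_j\ge0$ with
$$b_j\le k\big(\min\{R\,I_j(X;Y),\,E_j+L\}+\gamma\big).\tag{14}$$
A *description* is a pair $(j,m)$ with $m\in\{0,1\}^{b_j}$. A random description $(J,M)$ is *$\gamma$-spread* if some event $\mathcal G$ of probability at least $1-\gamma$ satisfies
$$\Pr[J=j,\ M=m,\ \mathcal G]\le2^{-b_j+k(E_j+\gamma)}\quad\text{for all }j,m.\tag{15}$$
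Mixtures of $\gamma$-spread laws are $\gamma$-spread.

**Lemma 2.** For large $k$, there are a law $Q$ and a code for descriptions, using $k(R+O(\gamma))$ channel symbols and $k(R_K+O(\gamma))$ key bits, such that:

1. every description is decoded with error probability at most $2\gamma$;
2. for every $\gamma$-spread description, Eve's entire output $\mathbf Z$ satisfies $\|P_{\mathbf Z}-Q\|\le3\gamma$ and $I(J,M;\mathbf Z)\le k(L+O(\sqrt\gamma))$.

The same holds for the channel of Section IV, with $I_j(X;Y)=C$ and $E_j=E$.

**Proof.** Put $n=\lceil kR\rceil$ and $\kappa=\lceil k(R_K+5\gamma)\rceil$. For class $j$, put
$$b'=\lfloor nI_j(X;Y)-\gamma k\rfloor^+,\qquad\Delta=\lceil k(E_j+2\gamma)\rceil,\qquad\ell=[b'-\Delta]^+ .$$
Then, for large $k$,
$$\ell+\kappa\ge nI_j(X;Z)+\gamma k.\tag{16}$$

**Header and body.** The *body* consists of the first $b'$ bits of $m$, padded with private uniform bits if $m$ is shorter. By (14), the class and the remaining bits fit into a header of $\lceil3\gamma k\rceil$ bits. Encrypt the header with its own one-time pad. Send it with an ordinary channel code in $O(\gamma k)$ symbols, with error probability at most $\gamma$.

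Eve's header output has a fixed law and is independent of the description and of her body output. Let $Q$ be the product of this law and $q^n$.

**Channel codebook.** For each class, body and $\kappa$-bit key, draw an independent codeword from $(p_X^j)^n$.

For a fixed body, the error probabilities under the $2^\kappa$ keys are independent. Their mean is $o(1)$ by the random coding theorem. By Hoeffding's inequality, their average exceeds $\gamma$ with probability at most $\exp(-\gamma^22^\kappa)$.

Next, fix a set of $2^\ell$ bodies and send a uniform element of it. Eve's output law is then an average over $N=2^{\ell+\kappa}$ independent codewords. The soft-covering bound [23] states that its expected distance from $q^n$ is at most
$$\Pr\Big[\log\frac{p(Z^n|X^n)}{q^n(Z^n)}>\lambda\Big]+\frac12\sqrt{2^\lambda/N}$$
for every $\lambda$. Taking $\lambda=nI_j(X;Z)+\gamma k/2$ and using (16) makes this $o(1)$. Both $o(1)$ terms are uniform in $p_X^j$, since the information densities have uniformly bounded variances.

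Changing one codeword changes the distance by at most $1/N$. By McDiarmid's inequality, the distance exceeds $\gamma$ with probability at most $\exp(-\gamma^2N)$. There are at most $2^{b'2^\ell}$ sets, and $2^\kappa$ is exponentially larger than $b'$. A union bound gives codebooks that work for all classes, bodies and sets. This proves part 1.

**Secrecy analysis.** Say that a random $b$-bit string has *deficiency at most $\Delta$* if every value has probability at most $2^{\Delta-b}$. Truncation and uniform padding preserve this property. Such a law is a mixture of uniform laws on sets of size $2^{[b-\Delta]^+}$, because these are the extreme points of the constraint polytope. Therefore, in class $j$, every $M$ of deficiency at most $\Delta$ gives an output within $\gamma$ of $Q$.

Now let $(J,M)$ be $\gamma$-spread. Remove from $\mathcal G$ the classes with $\Pr[J=j,\mathcal G]<2^{-\gamma k}$, which costs probability $o(1)$. Given $\mathcal G$ and $J=j$, the string $M$ has deficiency at most $\Delta$, by (15). This proves $\|P_{\mathbf Z}-Q\|\le3\gamma$.

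Moreover, given $\mathcal G$, the description is a mixture of laws with fixed $j$ and with $M$ uniform on a set $B$ of size $2^{[b_j-\Delta]^+}\le2^{kL}$. The output law $P_B$ of each component is within $\gamma$ of $Q$. It also satisfies $p(\mathbf z|j,m)\le|B|P_B(\mathbf z)$ for $m\in B$. By (9),
$$\Pr\big[p(\mathbf Z|J,M)>2^{kL+1}Q(\mathbf Z)\big]\le4\gamma .$$
Lemma 1 gives the leakage bound.

**Gaussian channel.** Draw codewords from $\mathcal N(0,P')^n$, with $P'<P$ chosen so that the capacity loss is below $\gamma/(2R)$. Use the corresponding Gaussian output law as $q$. Replace each codeword that violates the power constraint by zero. This preserves independence and changes the two expectations above by $o(1)$. ∎

For the second lemma, choose a finite set $\mathcal A$ of distributions on $\mathcal U$ and a map $\pi\mapsto[\pi]\in\mathcal A$ such that $\pi(u)\le2^\gamma[\pi](u)$ for all $u$. Rounding upward on a fine grid and normalizing gives such a map. Put $a_i=[\pi_i]$. For fixed $\mu$, this is a function of $u^{i-1}$.

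**Lemma 3.** For every $\mu$, every $w^k$ and every joint type $V$,
$$\mu\{u^k:\ (a^k,u^k,w^k)\text{ has type }V\}\le2^{-k(I_V(U;W|A)-\gamma)}.$$

**Proof.** Since $a_i$ depends only on $u^{i-1}$, the product $\nu(u^k)=\prod_iV(u_i|a_i,w_i)$ is a probability distribution. Here undefined conditionals are chosen arbitrarily. On the set in question, $\nu(u^k)=2^{-kH_V(U|A,W)}$. On the same set, Gibbs' inequality gives
$$\mu(u^k)\le2^{\gamma k}\prod_ia_i(u_i)\le2^{\gamma k-kH_V(U|A)}.$$
Thus $\mu\le2^{\gamma k-kI_V(U;W|A)}\nu$ there. Summing proves the claim. ∎

## Appendix C: Proof of Theorem 2

Choose $\gamma$ small in terms of $\epsilon$, then $\mathcal A$, then $\delta$, and finally $k$ large.

**Source codebook.** The classes are the $k$-types $j$ on $\mathcal A\times\mathcal U$. For each $j$, consider the joint $k$-types extending $j$ that satisfy (4), with $\gamma$ added to each right side, for some input inducing $q$. Constant $W$ is always allowed. Let $V_j$ have the least distortion among these types, and let $p_X^j$ be a corresponding input. Put
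$$b_j=\lceil k(I_{V_j}(A,U;W)+\gamma)\rceil .$$
Draw $2^{b_j}$ independent codewords uniformly from the type class of the $W$-marginal of $V_j$.

For a fixed pair $(a^k,u^k)$ of type $j$, the expected number of codewords completing it to type $V_j$ is at least $2^{\gamma k-o(k)}$. For a fixed $u^k$, let its *list* consist of the indices whose codewords have joint type $(V_j)_{UW}$ with it. The expected list size is at most $2^{k(I_{V_j}(A;W|U)+\gamma)+o(k)}$.

Chernoff bounds give doubly exponentially small failure probabilities, and there are only exponentially many pairs. So there is a codebook in which every pair has a completion and every list has at most $2^{k(R_a+3\gamma)}$ entries.

**Encoding and decoding.** The tag map computes $a^k$ and the type $J$ of $(a^k,U^k)$. It picks a completion, with index $M$. The tag consists of $J$ and the position of $M$ in the list of $U^k$. The encoder recovers $(J,M)$ and sends it using Lemma 2. Bob outputs the corresponding codeword.

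**Secrecy analysis.** Lemma 3 and the identity $I(U;W|A)=I(A,U;W)-I(A;W)$ give, for every $\mu$,
$$\Pr[J=j,M=m]\le2^{-k(I_{V_j}(U;W|A)-\gamma)}\le2^{-b_j+1+k(E_j+3\gamma)}.$$
Thus Lemma 2 applies with $4\gamma$ in place of $\gamma$, and yields (1). It also yields (2), because $(S,U^k)\to(J,M)\to\mathbf Z$ and mixtures remain spread.

**Distortion analysis.** The variables $\mathbf 1\{a_i=a\}(\mathbf 1\{U_i=u\}-\pi_i(u))$ are bounded martingale differences. Hence, with probability $1-o(1)$, the type $J$ is within $\delta$ of the image of $\hat p$ under quantization of its first coordinate.

On this event, take any $p$ with $\|p-\hat p\|\le\delta$, and let $p'$ be its quantized image. Then
$$\|J-p'\|\le2\delta,\qquad D_q(p')\le D_q(p).\tag{17}$$
Apply an optimal kernel $p'_{W|AU}$ to $J$, and round to a $k$-type extending $J$. The result is within $2\delta+o(1)$ of the optimal joint law for $p'$. By uniform continuity on the fixed alphabets, for small $\delta$ it is a candidate for $V_J$ and has distortion at most $D_q(p')+\gamma$. Whenever Bob decodes correctly, his distortion is therefore at most $D_q^\delta(\hat p)+\gamma$.

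For a memoryless source, $\hat p$ converges in probability, in total variation, to the law of $(p_{U|A}(\cdot|A),U)$. This law is obtained by merging letters of $A$, which proves the last assertion. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**Converse.** Take codes from Definition 3 with $\epsilon\to0$, and with $k$ so large that $k\delta^3\to\infty$. For each $p_{AU}\in\mathcal F$, Chebyshev's and Markov's inequalities give $\Pr[\mu_S\notin\mathcal P_k(\delta)]\to0$. Theorem 1 then gives (5).

**Achievability with a tag.** This follows from Theorem 2 and the next lemma, which gives $D_q^\delta(\hat p)\le D$ with high probability.

**Lemma 4.** For each $\delta\in(0,1)$, there is $\delta'\in(0,\delta)$ with the following property. For large $k$ and every $\mu\in\mathcal P_k(\delta')$, the forecast law is within $\delta$ of a member of $\mathcal F$ with probability at least $1-\delta$.

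**Proof.** The variables $\mathbf 1\{U_i=u\}-\pi_i(u)$ and $-\log\pi_i(U_i)-H(\pi_i)$ are martingale differences with bounded variances. By (3), with probability at least $1-\delta'-o(1)$,
$$\|\hat p_U-p_U\|\le2\delta',\qquad H_{\hat p}(U|A)\ge H_0-2\delta'.$$
Give $\hat p$ weight $1-\delta$. Give weight $\delta$ to a new letter of $A$, under which $U$ has law $(p_U-(1-\delta)\hat p_U)/\delta$. This expression tends to $p_U$ as $\delta'\to0$, so it is a valid distribution for small $\delta'$. The mixture has marginal $p_U$. Since $H(U)>H_0$, it also has $H(U|A)\ge H_0$ for small $\delta'$. ∎

**From (5) to (6).** Let $R_a=0$, so that (4) forces $A\to U\to W$. The pairs $(p_{W|U},p_X)$ satisfying the first two lines of (6) form a compact convex set $\Omega$. For each member of $\mathcal F$, the function $f_A=I(A;W)-E(p_X)$ is convex and continuous on $\Omega$. By (5), $\min_\Omega f_A\le0$.

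A convex combination of such functions is again one of them: include an independent time-sharing variable in $A$. Fan's minimax theorem [24] therefore gives
$$\min_\Omega\sup_Af_A=\sup_A\min_\Omega f_A\le0,$$
which is (6). Conversely, (6) implies (5) for the output law of its $p_X$.

**Blind achievability.** Fix a pair satisfying (6), and put $E=E(p_X)$ and $b=\lceil k(I(U;W)+2\gamma)\rceil$. Choose $\delta\le\gamma$ small, and take $\delta'$ from Lemma 4.

The classes are now the types $t$ on $\mathcal U$ within $\delta$ of $p_U$, all with input $p_X$. Round $t\,p_{W|U}$ to a joint type $V_t$ extending $t$. Draw $2^b$ codewords uniformly from the type class of its $W$-marginal. Let $\Lambda(u^k)$ be the set of indices whose codewords have joint type $V_t$ with $u^k$.

Except with doubly exponentially small probability, $|\Lambda(u^k)|\ge2^{\gamma k/2}$. Given these indices, their codewords are independent and uniform on the conditional type class.

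Fix any $a^k\in\mathcal A^k$, and let $j$ be the type of $(a^k,u^k)$. Call a listed codeword *good* if its joint type with $(a^k,u^k)$ is within $\delta$ of $j\,p_{W|U}$. By Chebyshev's inequality for sampling without replacement, each is good with probability $1-o(1)$. Hoeffding's inequality and a union bound now give one codebook such that, for *every* pair $(a^k,u^k)$, the list is nonempty and at least a fraction $1-\gamma$ of it is good.

The encoder takes $J$ to be the type of $U^k$ and chooses $M$ uniformly from $\Lambda(U^k)$. If the type is not a class, it uses a fixed description. Nothing here depends on $\mu$.

For the analysis, fix $\mu\in\mathcal P_k(\delta')$ and use its quantized forecasts $a^k$. By Lemma 4, the argument for (17) and the codebook property, there is an event $\mathcal G$ of probability at least $1-4\gamma$ on which the following holds. The type of $U^k$ is a class, and the joint type $V$ of $a^k$, $U^k$ and the chosen codeword is within $3\delta$ of $p'p_{W|U}$ for some $p'\in\mathcal F$. Here we use that merging letters of $A$ preserves $\mathcal F$.

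On $\mathcal G$, the codeword has distortion at most $D+O(\delta)$. By (6) and continuity,
$$I_V(U;W|A)\ge I(U;W)-E-\gamma .$$
Summing Lemma 3 over polynomially many types gives
$$\Pr[J=t,M=m,\mathcal G]\le2^{-b+k(E+5\gamma)}.$$
Lemma 2, with $5\gamma$ in place of $\gamma$, completes the proof.

**Cardinality bound.** Suppose $D<D_q(p_{AU})$ for some member of $\mathcal F$. The inequalities (4) and $\mathbb E\,d\le D$ then form an infeasible convex system on a compact set. By separation, there are weights $\lambda_i\ge0$ and a constant $c$ such that
$$F=\lambda_1I(A;W|U)+\lambda_2I(A,U;W)+\lambda_3I(A;W)+\lambda_4\mathbb E\,d$$
has $\min_{p_{W|AU}}F>c$, whereas any solution of the system, for any $p_{AU}$, would have $F\le c$.

Restrict all kernel entries to be at least $\xi>0$. This raises the minimum by an amount that tends to zero with $\xi$, uniformly in $p_{AU}$. Choose $\xi$ so that this amount is less than $\min F-c$, and take a restricted minimizer.

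Write $F=F_0(p_{UW})+\sum_ap(a)F_a$, where $F_a$ depends only on $p_{UW|A=a}$. By Carathéodory's theorem, we can reweight the letters $a$ so that at most $|\mathcal U||\mathcal W|+2$ remain, while preserving $p_{UW}$, $H(U|A)$ and $\sum_ap(a)F_a$.

The first-order optimality condition at $a$ involves only $p_{U|A=a}$, the kernel at $a$, and $p_{UW}$. It therefore still holds. By convexity, the restricted minimum is unchanged, so the new unrestricted minimum exceeds $c$. The reweighted law lies in $\mathcal F$ and also violates (5). ∎

**Proof of Corollary 1.** The uniform input maximizes both channel terms. Since $RC\ge1$ and $L=\infty$, the description-rate constraint is inactive.

For necessity, let $A$ be the output of a binary symmetric channel with input $U$ and crossover $\eta$. Then $\Pr[A\ne W]$ is at most $\eta*D$ if $A\to U\to W$, and at most $\eta+D$ in general. Fano's inequality gives both bounds.

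For sufficiency, take any member of $\mathcal F$. Let $\eta_a\le\frac12$ be the probability of the less likely bit given $A=a$. Mrs. Gerber's lemma [21] states that $\mathbb E\,h_2(\eta_A)\ge h_2(\eta)$ implies $\mathbb E\,h_2(\eta_A*\theta)\ge h_2(\eta*\theta)$. For $R_a=0$, flip $U$ with probability $D$ and apply the lemma with $\theta=D$.

For $R_a=\infty$, put $\theta=\min\{D/(1-2\eta),\frac12\}$. Given $A=a$, flip only the likelier bit, so that the other bit has probability $\eta_a*\theta$. Jensen's inequality gives $\mathbb E\eta_A\ge\eta$, so the distortion is $\theta(1-2\mathbb E\eta_A)\le D$. The lemma gives $H(W|A)\ge h_2(\eta*\theta)=h_2(\min\{\eta+D,\frac12\})$. ∎

## Appendix E: Proofs of Propositions 1 and 2

**Converse.** Let $U,U'$ be independent standard normal variables and put $A=\rho U+\sigma U'$. Use the resulting memoryless source, and choose a sequence of codes as in Appendix D. Project $W^k$ onto the ball of radius $\sqrt{2k}$. The excess-distortion guarantee and Cauchy–Schwarz then give $\mathbb E\,d\le D+o(1)$.

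The derivation of (10)–(13) still applies, with channel terms at most $C$ and $C_s$. Up to $o(1)$, it gives
$$I(A,U;W)\le R_0,\qquad I(A;W|U)\le R_a,\qquad I(A;W)\le E.$$
Scale $W$ to unit second moment. Put $r_1=\mathbb E[UW]$, $r_2=-\mathbb E[U'W]$ and $D'=1-r_1^2$. Then $r_1>0$ and $D'\le D+o(1)$. Bounding conditional entropies by those of Gaussian linear-estimation errors gives
$$2^{-2I(A,U;W)}\le D'-r_2^2,\qquad 2^{-2I(A;W|U)}\le1-\frac{r_2^2}{D'},$$
$$2^{-2I(A;W)}\le1-(\rho r_1-\sigma r_2)^2 .$$
In the limit, $r_2^2\le D'-\max\{2^{-2R_0},2^{-2R_a}D'\}$ and $\rho r_1\le\sqrt{1-2^{-2E}}+\sigma|r_2|$. The bound on $r_2^2$ is nondecreasing in $D'$, so $D\ge2^{-2R_0}$ and (8) follow. The only secrecy property used was (10). ∎

For achievability, we replace Lemma 3 by a transport estimate. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a density $\mu$, define
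$$g_i(u)=\Phi^{-1}\big(\mu(U_i\le u_i\mid u^{i-1})\big).$$
Then $g(U^k)$ is standard normal on $\mathbb R^k$. Let $\mathcal G_0$ be the set of $u$ satisfying (7) and $\big||g(u)|^2/k-1\big|\le\delta$.

**Lemma 5.** For $\alpha,\beta\ge0$ not both zero, $w\in\mathbb R^k$ and $t>0$,
$$\mu\big\{u\in\mathcal G_0:\ |\alpha u+\beta g(u)-w|\le t\sqrt k\big\}\le\Big(\frac{2^\delta t}{\alpha\sigma+\beta}\Big)^k .$$

**Proof.** For fixed $u^{i-1}$, the function $g_i$ is nondecreasing in $u_i$. Where it is finite, its derivative is $g_i'=\mu(u_i|u^{i-1})/\varphi(g_i)$ almost everywhere.

Every nondecreasing $v$ satisfies $\int f(v(x))v'(x)\,dx\le\int f$ for Borel $f\ge0$. Apply this successively in coordinates $k,\dots,1$. A ball of radius $t\sqrt k$ has volume at most $(2\pi et^2)^{k/2}$, so
$$\int\mathbf 1\{|\alpha u+\beta g-w|\le t\sqrt k\}\prod_i(\alpha+\beta g_i')\,du\le(2\pi et^2)^{k/2}.$$
Superadditivity of the geometric mean gives, on $\mathcal G_0$,
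$$\Big(\frac{\prod_i(\alpha+\beta g_i')}{\mu(u)}\Big)^{1/k}\ge\alpha\mu(u)^{-1/k}+\beta\prod_i\varphi(g_i)^{-1/k}\ge2^{-\delta}\sqrt{2\pi e}\,(\alpha\sigma+\beta).$$
Combining the two displays proves the lemma. ∎

**Parameters.** Let $\omega=\arccos\sigma$ and $r_1=\sqrt{1-D}$. Let $r_2$ be the smaller of $r_1\tan\omega$ and the last square root in (8). Write $(r_1,r_2)=r(\cos\psi,\sin\psi)$, so that $0\le\psi\le\omega$. The hypotheses give
$$1-r^2\ge2^{-2R_0},\qquad\frac{1-r_1^2}{1-r^2}\le2^{2R_a},\qquad r^2\sin^2(\omega-\psi)\le1-2^{-2E}.\tag{18}$$
Define $\theta\in[\psi,\omega]$ by $\tan(\theta-\psi)=(1-r^2)\tan(\omega-\psi)$, and put $\tau=r\cos(\theta-\psi)$. Direct substitution and (18) give
$$\frac{1-\tau^2}{\cos^2(\omega-\theta)}=\frac{1-r^2}{1-r^2\sin^2(\omega-\psi)}\le(1-r^2)2^{2E}.\tag{19}$$
Choose $\gamma$ small, and then $\delta$ much smaller.

**Source codebook.** Put $b=\lceil k(\gamma-\frac12\log(1-r^2))\rceil$, and draw $2^b$ independent uniform unit vectors $c_m$. Fix a $\delta$-net of the unit sphere with exponentially many points. There is a codebook such that, for all net points $x,y$:

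1. The set $\Lambda(x)=\{m:\langle c_m,x\rangle\ge r\}$ is nonempty. At least a fraction $1-\gamma$ of it satisfies $\langle c_m,y\rangle\ge r\langle x,y\rangle-\delta$.
2. At most $2^{k(R_a+2\gamma)}$ indices satisfy $\langle c_m,y\rangle\ge r_1-3\delta$.

Indeed, the cap $\{\langle c,x\rangle\ge r\}$ has measure $(1-r^2)^{k/2}2^{o(k)}$, so its expected population is $2^{\gamma k+o(k)}$. For a uniform point of this cap, $\langle c,x\rangle\to r$ in probability, and the orthogonal component has uniform direction. Hence $\langle c,y\rangle-r\langle x,y\rangle\to0$ in probability, uniformly in $x,y$. By (18), the expected count in property 2 is at most $2^{k(R_a+\gamma+O(\delta))+o(k)}$. Chernoff and Hoeffding bounds give doubly exponentially small failure probabilities, which survive the union bound.

**Choice of index.** Let $\chi$ be the angle between $u$ and $g(u)$. Let $v_\zeta$ be the unit vector obtained by rotating $u/|u|$ toward $g/|g|$ through the angle $\min\{\zeta,\chi\}$. Choose $M$ uniformly from $\Lambda(x)$, where $x$ is the net point nearest to $v_\psi$. Use arbitrary choices where these directions are undefined.

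Let $\mathcal G$ be the event that $u\in\mathcal G_0$, that $\chi\le3\pi/4$, and that $M$ satisfies the inequality in property 1 for the net points nearest to $v_0$ and $v_\theta$.

On $\mathcal G_0$, the condition $\chi>3\pi/4$ implies $|u+g|\le\sqrt k$. By Lemma 5, this has probability at most $(2^\delta/(1+\sigma))^k=o(1)$. So $\Pr[\mathcal G]\ge1-3\gamma$ for every $\mu\in\mathcal P_k(\delta)$.

**Distortion analysis.** The angle between $v_0$ and $v_\psi$ is at most $\psi$. The angle between $v_\psi$ and $v_\theta$ is at most $\theta-\psi$. Thus, on $\mathcal G$,
$$\langle c_M,v_0\rangle\ge r_1-4\delta,\qquad\langle c_M,v_\theta\rangle\ge\tau-4\delta.\tag{20}$$
Bob outputs $\sqrt k\,r_1c_M$. By (20), its distortion is at most $1-r_1^2+O(\delta)=D+O(\delta)$.

**Secrecy analysis.** On $\mathcal G$, we claim that $v_\theta=\alpha u/|u|+\beta g/|g|$, with $0\le\alpha,\beta\le\sqrt2$ and
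$$\alpha\sigma+\beta\ge\cos(\omega-\theta).\tag{21}$$
If $\chi\le\theta$, take $(\alpha,\beta)=(0,1)$. Otherwise, $\alpha=\sin(\chi-\theta)/\sin\chi$ and $\beta=\sin\theta/\sin\chi$. These are at most $\sqrt2$ because $\chi\le3\pi/4$, and
$$\alpha\sigma+\beta=\cos\theta\cos\omega+\sin\theta\,\frac{1-\cos\omega\cos\chi}{\sin\chi}.$$
The fraction is at least $\sin\omega$, since $\cos(\omega-\chi)\le1$. This proves (21).

Round $\alpha$ and $\beta$ upward to multiples of $\delta$. There are $O(\delta^{-2})$ possible pairs, and (21) is preserved. By (20), on $\mathcal G\cap\{M=m\}$ the rounded pair satisfies
$$|\alpha u+\beta g-\sqrt k\,\tau c_m|\le(1+O(\delta))\sqrt{k(1-\tau^2)}.$$
Lemma 5, a union bound and (19) now give, for every density $\mu$,
$$\Pr[M=m,\mathcal G]\le O(\delta^{-2})\,(1+O(\delta))^k\,(1-r^2)^{k/2}\,2^{kE}\le2^{-b+k(E+2\gamma)}.\tag{22}$$

**Transmission.** If $R_a=0$, then $\psi=0$ and $v_\psi=u/|u|$. The encoder can therefore choose $M$ without a tag. By (18) and (22), Lemma 2 applies with one class and parameter $3\gamma$, giving a blind code for $\mathcal P_k(\delta)$.

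With a tag, the tag map chooses $M$ and checks $\mathcal G$. If $\mathcal G$ holds, it sends the position of $M$ in the list of property 2, for the net point nearest to $u/|u|$. The encoder can compute this list. If $\mathcal G$ fails, the tag is a failure symbol, and the encoder uses a second class with $b_j=0$. By (22), the description is then spread for every density. Lemma 2 gives security on all densities, and the distortion guarantee holds on $\mathcal P_k(\delta)$. ∎
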